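# Linear Bandit Learnability is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Yang (2023) built a class of reward functions whose learnability from exact bandit feedback is independent of ZFC. Their class is designed to encode another undecidable problem. We ask whether undecidability already occurs among the standard bandit classes, and we show that it does. Under the continuum hypothesis, *linear* bandits on the unit ball of $\ell_2$ can be solved exactly with one random query. In another model of ZFC, no finite number of queries does better than making no query at all. Learnability is also undecidable for Gaussian-kernel bandits on the line, for entire functions on $[0,1]$, and for Lipschitz concave rewards on the Hilbert ball. The size of the continuum does not settle these problems: both answers occur with $2^{\aleph_0}=\aleph_2$.

We also locate the boundary of the phenomenon. ZFC alone proves that one random query suffices for linear bandits in every finite dimension, and for polynomials of unknown degree. Among closed bounded convex arm sets in $\ell_2$, the two models disagree exactly on the non-compact ones.

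**Keywords:** Linear Bandits, Kernel Bandits, Undecidability, Query Complexity, Measurability

## 1. Introduction

In the noise-free bandit problem, an unknown reward function $f$ lies in a known class $\mathcal F$ of functions on a set $\mathcal X$ of arms. A learner pulls some arms, observes their exact rewards, and must name an arm whose reward is close to $\sup f$. Hanneke and Yang (2023) proved that ZFC cannot always decide whether boundedly many pulls suffice. Their class is assembled to simulate the EMX problem of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019): some of its arms store samples, and others store rates of convergence. One might therefore suspect that set theory affects only classes built for that purpose. This suggests the following question.

> *Is learnability decidable for the standard bandit classes, starting with linear rewards?*

We first fix the setting. The arms form a standard Borel space, and $\mathcal F$ consists of Borel functions $\mathcal X\to[-1,1]$. (Rescaling to $[0,1]$ changes only constants.) Let $\Omega=\{0,1\}^{\mathbb N}$ carry the completed fair-coin measure $\mathbb P$. A *learner with $M$ queries* is a sequence of maps $a_t:\Omega\times\mathbb R^{t-1}\to\mathcal X$, for $t\le M+1$. Given a seed $\omega\in\Omega$, it produces the arms
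$$x_t=a_t\big(\omega,f(x_1),\dots,f(x_{t-1})\big)$$
and returns $x_{M+1}$. The only requirement is that, for each fixed $f\in\mathcal F$, every $x_t$ be a measurable function of $\omega$. The learner's *error* is
$$\sup_{f\in\mathcal F}\big(\sup f-\mathbb E f(x_{M+1})\big).$$
The *query complexity* $M(\epsilon)$ is the fewest queries achieving error at most $\epsilon$. The class is *learnable* if $M(\epsilon)<\infty$ for all $\epsilon>0$.

This is the notion of learner used by Hanneke and Yang (2023, footnotes 1 and 4, and Section 3.1). They do not name a probability space but refer to the learner's random bits, which we take literally. Remark 11 shows that this choice matters.

**Main Result and Interpretation:** We answer the question negatively, already for linear rewards on the Hilbert ball. As in the EMX problem, the successful learners are non-constructive, so the results concern what the definition of learnability permits and have no computational content. They show that restricting attention to linear, analytic, or concave rewards does not remove undecidability.

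### 1.1. Main Results

Write $\mathfrak c=2^{\aleph_0}$, and assume throughout that ZFC is consistent. We use two additional hypotheses.

- **ADD** states that a union of fewer than $\mathfrak c$ null sets is null. It follows from the continuum hypothesis (CH), and also from Martin's axiom. Hence it is consistent with $\mathfrak c$ equal to $\aleph_1$, $\aleph_2$, or $\aleph_{\omega+1}$ (see Bartoszyński and Judah, 1995).
- **SM** is a measurability principle stated in Section 2. We prove that it is consistent with $\mathfrak c=\aleph_2$.

For a subset $\mathcal X$ of the closed unit ball of $\ell_2$, let
$$\mathcal F_{\rm lin}=\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}.$$

**Theorem 1** *Let $\mathcal X$ be the closed unit ball of $\ell_2$. Under ADD, $\mathcal F_{\rm lin}$ has a learner with one query and error $0$. Under SM, every learner for $\mathcal F_{\rm lin}$ has error at least $1$. Consequently, learnability of $\mathcal F_{\rm lin}$ is independent of ZFC, and also of ZFC together with $\mathfrak c=\aleph_2$.*

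Error $1$ is achieved by returning the origin without any query. The contrast for regret is equally sharp.

**Corollary 2** *For this problem, the minimax expected regret over $T$ rounds is at most $2$ under ADD, and equals $T$ under SM.*

For the first claim, make one query and then pull the returned arm forever. For the second, always pulling the origin has regret at most $T$. An algorithm with smaller worst-case regret would give a learner with error below $1$, by returning a uniformly random one of its $T$ arms.

### 1.2. Results in Finite Dimension

A natural approach to the lower bound would be to show that dimension $d$ requires about $d$ queries, and then let $d$ grow. Hanneke and Yang (2023, Example 3) regard this order as optimal, and it is optimal for deterministic learners. For the randomized learners defined above, it is not optimal in any model of ZFC.

**Theorem 3 (ZFC)** *Each of the following classes has a learner with one query and error $0$:*

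1. *the functions $x\mapsto\langle w,x\rangle$, $\|w\|_2\le 1$, on the unit sphere of $\mathbb R^d$, for any $d$;*
2. *all real polynomials mapping $[0,1]$ into $[-1,1]$.*

Thus the non-learnability in Theorem 1 cannot be detected in any finite-dimensional subproblem.

### 1.3. Results for General Linear Classes

For convex arm sets, compactness determines whether the extra axioms matter.

**Theorem 4** *Let $\mathcal X$ be a nonempty closed convex subset of the unit ball of $\ell_2$, and consider $\mathcal F_{\rm lin}$. If $\mathcal X$ is compact, then $M(\epsilon)\le1$ for all $\epsilon>0$, with no extra axiom. If $\mathcal X$ is not compact, then $M(0)\le 1$ under ADD, while the class is not learnable under SM.*

The negative part holds more generally. Call $\mathcal F$ *absolutely $\sigma$-convex* if $\sum_jw_jh_j\in\mathcal F$ whenever all $h_j\in\mathcal F$ and $\sum_j|w_j|\le1$. Examples include the unit ball of any Banach space of Borel functions whose norm dominates the supremum norm.

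**Theorem 5** *Under SM, an absolutely $\sigma$-convex class is learnable if and only if it is totally bounded in the supremum norm. In that case a deterministic learner suffices.*

### 1.4. Examples

**Theorem 6** *Each of the following classes is learnable under ADD, with the stated query complexity. Under SM, every learner for any of them has error at least $1$.*

1. *The unit ball of the reproducing kernel Hilbert space of $e^{-(x-x')^2/2}$ on $\mathcal X=\mathbb R$, with $M(\epsilon)\le1$.*
2. *The entire functions mapping $\mathcal X=[0,1]$ into $[-1,1]$, with $M(\epsilon)\le1$.*
3. *The concave $1$-Lipschitz functions from the unit ball of $\ell_2$ to $[-1,1]$, with $M(\epsilon)\le\lceil9/\epsilon^2\rceil$.*

In particular, on the arm set $[0,1]$, passing from polynomials to entire functions turns a theorem of ZFC into an undecidable statement.

### 1.5. Comparisons to Earlier Work on Learnability

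The class of Hanneke and Yang (2023) is learnable exactly when the EMX problem of Ben-David et al. (2019) is, namely when $\mathfrak c<\aleph_\omega$. The independence result of Ben-David, Mansouri, and Mehrotra (2026), for deterministic proper positive-only learning, also contrasts a small continuum with one above $\aleph_\omega$.

Theorem 1 has a different source. In our model of SM, the Hanneke–Yang class is learnable and the linear class is not. Under Martin's axiom with $\mathfrak c=\aleph_{\omega+1}$, the reverse holds.

In other directions, Brukhim, Pacchiano, Dudík, and Schapire (2025) rule out characterizations of bandit learnability by dimensions of finite character. Hanneke and Wang (2024, 2026) characterize learnability with arbitrary noise. These results do not determine learnability of the classes above from exact rewards.

### 1.6. Relation to Lower Bounds and Sup-Measurability

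Lower bounds for randomized algorithms usually average over a prior and exchange the order of integration, following Bakhvalov and Yao. Gaussian priors are a standard choice (Heinrich, 1992). The exchange requires *joint* measurability in the seed and the target. This is assumed, for example, by Krieg, Novak, and Ullrich (2024) for linear problems, and by Zhang, Zhang, Qi, and Lin (2026) for convex optimization from exact values. See also Krieg (2026) on optimization over convex symmetric classes.

For Borel learners, our lower bounds need no extra axiom and are of this familiar kind. Our contribution is to determine what happens without joint measurability.

The closest set-theoretic work concerns *sup-measurable* functions: those $F:\mathbb R^2\to\mathbb R$ for which $x\mapsto F(x,g(x))$ is measurable for every measurable $g$. Grande and Lipiński (1978) found a non-measurable one under CH. Rosłanowski and Shelah (2006) proved it consistent that there is none. SM adapts their conclusion to restricted families of test functions. Its consistency proof follows their plan of iterating forcings that preserve outer measure, though with a different forcing. Farah and Magidor (2012) obtained a result of similar flavor for non-measurable hidden-variable models.

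Our learners under ADD choose the first consistent hypothesis in a well-order, as in Hardin and Taylor (2008). The interaction of CH with values of analytic functions goes back to Erdős (1964).

## 2. Outline of the Proof of Undecidability

For the upper bound, we pull a random arm on a curve along which the reward is a power series. Each power series has fewer than $\mathfrak c$ predecessors in a suitable well-order, and one random evaluation eliminates all of them.

For the lower bound, we must exclude every method of this sort, including adaptive ones. We do so by showing that, consistently, any learner mostly agrees with a Borel learner under a suitable prior.

An *experiment* is a Borel map $\tau:\Omega\times W\to Y$, where $W$ and $Y$ are standard Borel spaces. We view $w\in W$ as the unknown parameter and $(\omega,\tau(\omega,w))\in Z:=\Omega\times Y$ as the *transcript*. Let $\mu_w$ be the law of the transcript for fixed $w$. For $E\subseteq Z$ and a prior $\nu$ on $W$, put
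$$E[w]=\{\omega:(\omega,\tau(\omega,w))\in E\},\qquad \nu^{[k]}=\int\mu_w^{\otimes k}\,d\nu(w).$$
So $\nu^{[k]}$ is the law of $k$ transcripts with independent seeds and a common parameter.

**Definition 7** *A prior $\nu$ is* dominated *if some probability measure $\lambda$ on $Z$ satisfies $\nu^{[k]}\ll\lambda^{\otimes k}$ for every $k$. The principle* **SM** *asserts the following for every experiment, every dominated $\nu$, and every $E\subseteq Z$: if $E[w]$ is $\mathbb P$-measurable for $\nu$-almost every $w$, then $E$ is measurable for the completion of $\nu^{[1]}$.*

**Theorem 8** *ZFC is consistent with SM together with $\mathfrak c=\aleph_2$.*

The difficulty in applying SM is that the learner chooses the experiment, and it can make domination fail. If its random queries lie in a $d$-dimensional subspace, then any $d+1$ rewards satisfy an exact linear relation. The learner of Theorem 3 exploits exactly this situation. A general learner may do so in every round, using subspaces selected by its earlier observations.

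We therefore construct the prior and a Borel imitation of the learner together, one round at a time. In each round, we fix the rewards of finitely many additional arms, which absorbs nearly all such relations. We discard the few runs with any remaining relation. This restores domination, and SM then makes the next query Borel. Only after the last round do we plant a large reward, in a direction that the Borel imitation is unlikely to detect.

### 2.1. Outline of the Paper

Section 3 proves the upper bounds. Section 4 derives the lower bounds from SM and uses no forcing. Section 5 proves Theorem 8, and Section 6 lists open problems.

## 3. The Upper Bounds

### 3.1. Learning from a Single Query

**Lemma 9 (ZFC)** *There are a Cantor set $C\subseteq(0,1)$ and a map $\mathrm{Dec}$ such that every real polynomial $p$ satisfies $\mathrm{Dec}(t,p(t))=p$ for all but finitely many $t\in C$.*

**Proof** There is a Cantor set $C\subseteq(0,1)$ that is algebraically independent over $\mathbb Q$ (von Neumann, 1928; Mycielski, 1964). Extend it to a transcendence basis $B$ of $\mathbb R$. For $t\in C$, let $K_t$ be the field of reals algebraic over $\mathbb Q(B\setminus\{t\})$.

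Since $t$ is transcendental over $K_t$, at most one polynomial with coefficients in $K_t$ takes a given value $y$ at $t$. Let $\mathrm{Dec}(t,y)$ be that polynomial, if it exists. The coefficients of any real polynomial $p$ are algebraic over $\mathbb Q(B_0)$ for some finite $B_0\subseteq B$. They therefore lie in $K_t$ for every $t\in C\setminus B_0$. ∎

**Lemma 10 (ADD)** *There is a map $\mathrm{Dec}$ such that every real-analytic $g$ on $(0,1)$ satisfies $\mathrm{Dec}(t,g(t))=g$ for almost every $t$.*

**Proof** Well-order the real-analytic functions in order type $\mathfrak c$, and let $\mathrm{Dec}(t,y)$ be the first one with value $y$ at $t$. A given $g$ has fewer than $\mathfrak c$ predecessors, and each agrees with $g$ on a countable set. The union of these sets is null. ∎

When using Lemma 9, we draw $t$ from an atomless measure on $C$. When using Lemma 10, we draw it uniformly. In each learner below, the returned arm depends only on the decoded function. For fixed $f$ it is therefore almost surely constant, and hence measurable. For Lemma 9, and for Lemma 10 under CH, the exceptional set of $t$ is countable, so the returned arm is even Borel in the seed.

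**Proof of Theorem 3** For polynomials, pull $t$, decode, and return a maximizer. For the sphere, pull the normalization of $(1,t,\dots,t^{d-1})$. The reward determines $\sum_jw_jt^{j-1}$, from which Lemma 9 recovers $w$. ∎

**Proof of the upper bounds in Theorems 1 and 4** Let $(v_j)_{j\ge0}$ be dense in $\mathcal X$, and pull
$$x(t)=(1-t)\sum_{j\ge0}t^jv_j\in\mathcal X.$$
The reward determines the value at $t$ of the power series $\sum_jf(v_j)t^j$. Under ADD, Lemma 10 recovers every $f(v_j)$, and hence $f$. Return a maximizer, which exists by weak compactness.

If $\mathcal X$ is compact, take instead an $\epsilon$-net $v_0,\dots,v_n\in\mathcal X$, and pull $\sum_{j\le n}t^jv_j/\sum_{j\le n}t^j$. Lemma 9 recovers $f(v_0),\dots,f(v_n)$. Return the best point of the net. ∎

The functions in parts 1 and 2 of Theorem 6 are analytic and are determined by their restrictions to $(0,1)$. Lemma 10 thus gives those upper bounds directly.

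**Remark 11** The restriction to coin tosses is essential for Theorem 1. Suppose a seed could be a pair $(A,t)$, where $A$ is a countable set of analytic functions taking distinct values at $t\in(0,1)$. Assign an event probability $\mathrm{Leb}(T)$ if, for some countable $A_0$ and Borel $T$, it coincides with $\{t\in T\}$ on $\{A\supseteq A_0\}$. Every countable set of analytic functions is separated by all but countably many $t$, so this defines a probability space. Each fixed analytic function belongs to $A$ almost surely. On this non-standard space, one-query decoding therefore needs no extra axiom.

### 3.2. Concave Rewards

**Proof of the upper bound in Theorem 6, part 3** Well-order $\mathcal F$ in order type $\mathfrak c$. Put $\eta=\epsilon/3$ and $M=\lceil\eta^{-2}\rceil$, where we may assume $\epsilon<1$. Let $\zeta_1,\dots,\zeta_M$ be independent random vectors with independent coordinates, the $j$th being uniform on $[-\eta2^{-j},\eta2^{-j}]$ for $j\ge1$. Then $\|\zeta_t\|_2<\eta$.

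Start at $q_1=0$. In round $t$:

1. Pull $x_t=q_t+\zeta_t$.
2. Find the first $g\in\mathcal F$ having the observed value at $x_t$, and let $s_t$ be a supergradient of $g$ at $x_t$.
3. Let $q_{t+1}$ be the projection of $q_t+\eta s_t$ onto the ball of radius $1-\eta$.

Finally, return the best arm pulled.

Fix $f$. For $g\in\mathcal F$, let $B_g$ be the Borel set of interior points $x$ such that $f(x)=g(x)$ and, for some $j$, the derivatives $\partial_jf(x)$ and $\partial_jg(x)$ fail to both exist and agree. For fixed $j$, these points are countable on every line in direction $e_j$. Indeed, a concave function of one variable is differentiable off a countable set, and a zero of $f-g$ with nonzero derivative is isolated. By Fubini's theorem, $\mathbb P(q+\zeta_t\in B_g)=0$ for every $q$.

Outside $B_f$, the unique supergradient of $f$ at an interior point is $(\partial_jf(x))_j$. Consider the ideal run that uses this vector for $s_t$, and uses $0$ on $B_f$. This run is Borel in the seed and almost surely avoids each $B_g$. By ADD, it almost surely avoids all $B_g$ with $g$ equal to or preceding $f$. On that event the actual run equals the ideal run. In particular, the actual run is measurable.

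For $\|q\|_2\le1-\eta$, we then have
$$f(q)-f(x_t)\le\langle s_t,q-q_t\rangle+\eta$$
and
$$2\eta\langle s_t,q-q_t\rangle\le\|q_t-q\|_2^2-\|q_{t+1}-q\|_2^2+\eta^2.$$
Averaging over $t$ gives $f(q)-\max_tf(x_t)\le2\eta$. Every arm is within distance $\eta$ of such a $q$, so the error is at most $3\eta=\epsilon$. ∎

## 4. Non-Learnability Under SM

All our lower bounds follow from one proposition. Fix Borel functions $h_j:\mathcal X\to[-1,1]$ and numbers $r_j>0$, for $j\ge1$. For $w\in\ell_1$, write $f_w=\sum_jw_jh_j$, so that $\|f_w\|_\infty\le\|w\|_1$. For $a>0$, let
$$W_a=\{w\in\ell_1:\|w\|_1\le a,\ \ |w_j|\le r_j\text{ for all large }j\}.$$

**Proposition 12** *Assume SM, let $0<c\le1$, and suppose the following.*

- **(A)** *$f_w\in\mathcal F$ for every $w\in W_1$.*
- **(B)** *For every Borel probability measure $\rho$ on $\mathcal X$, there are finitely supported vectors $v_n$ with $\|v_n\|_1\le1$, $\sup f_{v_n}\ge c$, and $\int|f_{v_n}|\,d\rho\to0$.*

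*Then every learner for $\mathcal F$ has error at least $c$.*

For the proof, fix a learner $(a_t)_{t\le M+1}$ and $\delta\in(0,1/3)$.

### 4.1. Gaussian Priors and Generic Strategies

Put $\sigma_j=\min(r_j/j,\ \delta^22^{-j})$. Let $\gamma$ be the law on $\ell_1$ of $(\sigma_j\xi_j)_j$, where the $\xi_j$ are independent standard Gaussians. The Borel–Cantelli lemma and Markov's inequality give $\gamma(W_\delta)>1-\delta$.

Add a dummy arm $\bot$ with $h_j(\bot)=0$ for all $j$, and set $\phi(x)=(\sigma_jh_j(x))_j\in\ell_2$. Under $\gamma$, the rewards form a centered Gaussian process with covariance $\langle\phi(x),\phi(x')\rangle$. For a finite set $S$ of arms, define
$$\langle S\rangle=\{x:\phi(x)\in\operatorname{span}\phi(S)\}.$$
If $x\in\langle S\rangle$, then $f_w(x)$ is a fixed linear combination of the values $f_w|_S$, for every $w\in\ell_1$.

A *pinning* is a pair $\pi=(S,u)$, where $S$ is finite and $u=f_w|_S$ for some $w$. Let $\gamma_\pi$ be the usual Gaussian conditional law of $\gamma$ given $f_w|_S=u$. Under $\gamma_\pi$, the reward $f_w(x)$ is constant if $x\in\langle S\rangle$, and is a nondegenerate Gaussian otherwise. A pinning $(S',u')$ *extends* $\pi$ if $S'\supseteq S$ and $u'|_S=u$.

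A *strategy of length $t$* consists of Borel maps $b_i:\Omega\times\mathbb R^{i-1}\to\mathcal X\cup\{\bot\}$, for $i\le t$. It pulls $x_i=b_i(\omega,y_{<i})$ and observes $y_i=f_w(x_i)$. This defines an experiment with transcript $(\omega,y_1,\dots,y_t)$. Write $\lambda_\pi$ for the law of the transcript under $\mathbb P\times\gamma_\pi$. By successive conditioning, the law of $w$ given an initial part of the transcript is $\gamma_\pi$, further pinned at the arms pulled so far.

Call the strategy *$\pi$-generic* if, for each finite $S'\supseteq S$, the following holds $\lambda_\pi$-almost surely for all $i\le t$:
$$x_i\in\langle S'\cup x_{<i}\rangle\quad\Longrightarrow\quad x_i\in\langle S\cup x_{<i}\rangle.\tag{1}$$
Informally, fixing more rewards in advance does not make any further query redundant.

**Lemma 13** *Suppose a strategy is $\pi$-generic. For every extension $\pi'$ of $\pi$, we have $\lambda_{\pi'}\ll\lambda_\pi$, and the strategy is $\pi'$-generic. Moreover, $\gamma_\pi$ is dominated.*

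**Proof** Write $\pi'=(S',u')$. We prove absolute continuity for initial parts of the transcript by induction on their length. Suppose it holds for $(\omega,y_{<i})$. Then (1) holds at step $i$ almost surely under both priors.

Fix a history satisfying (1). If $x_i\in\langle S\cup x_{<i}\rangle$, the two conditional laws of $y_i$ are the same point mass. Otherwise $x_i\notin\langle S'\cup x_{<i}\rangle$, and both are nondegenerate Gaussians. In either case they are equivalent, which completes the induction.

For finite $S''\supseteq S'$, implication (1) with $S''$ in place of $S'$ now holds $\lambda_{\pi'}$-almost surely. Since $S\subseteq S'$, this gives $\pi'$-genericity.

Finally, given $k-1$ transcripts with a common parameter, that parameter has law $\gamma_{\pi'}$ for some extension $\pi'$. The conditional law of the $k$th transcript is thus $\lambda_{\pi'}\ll\lambda_\pi$. Induction on $k$ yields $\gamma_\pi^{[k]}\ll\lambda_\pi^{\otimes k}$. ∎

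### 4.2. Constructing a Borel Strategy from a Learner

**Lemma 14** *Assume SM and (A). For each $t\le M+1$, there are a pinning $\pi$ and a $\pi$-generic strategy of length $t$ with the following properties under $\mathbb P\times\gamma_\pi$.*

- **(a)** *Almost surely, if $w\in W_1$ and the strategy does not pull $\bot$, then its arms are the first $t$ arms produced by the learner on $(\omega,f_w)$.*
- **(b)** *The probability that $w\notin W_\delta$ or the strategy pulls $\bot$ is less than $\delta$.*

**Proof** For $t=0$, use the empty pinning. Suppose we have $\pi=(S,u)$ and a strategy of length $t\le M$. Throughout the induction step, transcripts and their laws refer to this length-$t$ strategy. Let $Z_0$ be the Borel set of transcripts in which $\bot$ is not pulled.

*Making the next query Borel.* Let $\nu=\gamma_\pi(\,\cdot\mid W_1)$, which is defined by (b). Since $\nu\ll\gamma_\pi$, Lemma 13 shows that $\nu$ is dominated. For a Borel set $O\subseteq\mathcal X$, put
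$$E=\{z\in Z_0:a_{t+1}(z)\in O\}.$$
By (a), for $\nu$-almost every $w$, the set $E[w]$ differs by a null set from
$$Z_0[w]\cap\{\omega:\text{the learner's arm number }t+1\text{ on }(\omega,f_w)\text{ lies in }O\}.$$
This set is measurable because $f_w\in\mathcal F$. By SM, $E$ is $\nu^{[1]}$-measurable.

Since $\mathcal X$ is standard Borel, there is therefore a Borel map $b:Z_0\to\mathcal X$ that agrees with $a_{t+1}$ at $\nu^{[1]}$-almost every point of $Z_0$. Set $b=\bot$ outside $Z_0$. Appending $b$ to the strategy gives (a) and (b) at length $t+1$.

*Discarding rare relations.* For finite $S'\supseteq S$, define
$$R(S')=\{z:b(z)\in\langle S'\cup\{x_1,\dots,x_t\}\rangle\}.$$
These sets are Borel, since linear dependence can be tested by Gram determinants, and they increase with $S'$. Choose finite sets $S\subseteq S_1\subseteq S_2\subseteq\cdots$ such that
$$\lambda_\pi(R(S_n))\longrightarrow\sup_{S'}\lambda_\pi(R(S')),$$
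and let $R=\bigcup_nR(S_n)$. Every $R(S')$ is contained in $R$ up to a null set. Otherwise $\lambda_\pi(R(S'\cup S_n))$ would exceed the supremum for large $n$.

Redefine $b$ to be $\bot$ on $R\setminus R(S_n)$. This preserves (a). Because the inequality in (b) is strict, we can fix $n$ so large that (b) is also preserved. For each finite $S'\supseteq S_n$, the modified map satisfies, $\lambda_\pi$-almost surely,
$$b(z)\in\langle S'\cup x_{\le t}\rangle\quad\Longrightarrow\quad b(z)\in\langle S_n\cup x_{\le t}\rangle.\tag{2}$$
Here we use that $\bot$ belongs to every set $\langle\,\cdot\,\rangle$.

*Updating the prior.* The measure $\gamma_\pi$ is a mixture of the measures $\gamma_{\pi'}$ over extensions $\pi'=(S_n,u')$. Property (a) holds for almost every component of this mixture. Property (b) holds for a set of components of positive measure. Choose $\pi'$ with both properties.

By Lemma 13, the first $t$ steps are $\pi'$-generic and $\lambda_{\pi'}\ll\lambda_\pi$. Hence (2) also holds $\lambda_{\pi'}$-almost surely, and the extended strategy is $\pi'$-generic. ∎

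### 4.3. Hiding a Large Reward

**Proof of Proposition 12** Take $\pi=(S,u)$ and the strategy given by Lemma 14 for $t=M+1$. Choose a probability measure $\rho$ on $\mathcal X$ that gives positive mass to each point of $S\cap\mathcal X$ and dominates the restrictions to $\mathcal X$ of the laws of $x_1,\dots,x_{M+1}$. Apply (B), and pass to a subsequence along which $f_{v_n}\to0$ $\rho$-almost everywhere. In particular, $f_{v_n}|_S\to0$.

On finitely supported vectors, the map $v\mapsto f_v|_S$ has finite-dimensional range, and so has a continuous linear right inverse on that range. Thus there are finitely supported $v_n'$ with $\|v'_n\|_1\to0$ and $f_{v_n'}|_S=f_{v_n}|_S$. Replace $v_n$ by $(1-2\delta)(v_n-v_n')$. For large $n$, we then have
$$\|v_n\|_1\le1-\delta,\qquad f_{v_n}|_S=0,\qquad\sup f_{v_n}\ge c-3\delta.\tag{3}$$
We still have $f_{v_n}(x_i)\to0$ $\lambda_\pi$-almost surely, for every $i$.

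Let $\gamma_n$ be the translate of $\gamma_\pi$ by $v_n$. In the coordinates $\xi_j$, the translation vector is $(v_{n,j}/\sigma_j)_j$. It lies in $\ell_2$ and is orthogonal to $\phi(S)$ by (3). It therefore belongs to the Cameron–Martin space of the conditioned Gaussian, so $\gamma_n\ll\gamma_\pi$. In particular, property (a) remains true under $\mathbb P\times\gamma_n$.

Let $\lambda_n$ be the transcript law under $\mathbb P\times\gamma_n$. We claim that $\|\lambda_n-\lambda_\pi\|\to0$ in total variation. Given the history before step $i$, write the orthogonal projection of $\phi(x_i)$ onto $\operatorname{span}\phi(S\cup x_{<i})$ as
$$\sum_{s\in S}\alpha_s\phi(s)+\sum_{l<i}\beta_l\phi(x_l),$$
using the coefficient vector of least norm. Under $\gamma_\pi$, the next reward has some conditional law $N(m_i,s_i^2)$. Under $\gamma_n$, its conditional law is $N(m_i+d_{n,i},s_i^2)$, where
$$d_{n,i}=f_{v_n}(x_i)-\sum_{l<i}\beta_lf_{v_n}(x_l).$$
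We have $d_{n,i}\to0$ $\lambda_\pi$-almost surely. If $s_i=0$, then $\phi(x_i)$ equals its projection, and (3) gives $d_{n,i}=0$. Comparing the two laws one step at a time, and using bounded convergence, we obtain
$$\|\lambda_n-\lambda_\pi\|\le\sum_{i=1}^{M+1}\mathbb E_{\lambda_\pi}\big\|N(m_i+d_{n,i},s_i^2)-N(m_i,s_i^2)\big\|\longrightarrow0.$$

Combining this with (b), we can fix $n$ for which the following Borel event has $\mathbb P\times\gamma_n$-probability greater than $1-3\delta$:
$$w-v_n\in W_\delta,\qquad \bot\text{ is not pulled},\qquad|f_{v_n}(x_{M+1})|\le\delta.\tag{4}$$
By Fubini's theorem, there is a fixed $w$ for which (4) has probability greater than $1-3\delta$ and (a) holds for almost every seed. Since $v_n$ is finitely supported, (3) gives $w\in W_1$, and so $f_w\in\mathcal F$.

On (4), the learner almost surely returns $x_{M+1}$, whose reward is at most $2\delta$. Its expected reward is therefore at most $5\delta$, whereas $\sup f_w\ge c-4\delta$. The error is at least $c-9\delta$, and $\delta$ was arbitrary. ∎

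For a Borel learner, this last argument applies directly with the empty pinning, and SM is not needed.

### 4.4. Applications

If $h_j\to0$ pointwise and $\sup h_j=1$, then (B) holds with $c=1$ and $v_n=e_n$, by bounded convergence.

**Proof of the lower bounds in Theorems 1 and 6** For the linear class on the Hilbert ball, take $h_j(x)=\langle e_j,x\rangle$. The same choice works for the concave class, which contains the linear class. For the Gaussian kernel, take $h_j(x)=e^{-(x-j)^2/2}$, which has Hilbert norm $1$. In these cases (A) holds for any choice of $r_j$.

For entire functions, take
$$h_j(x)=e^{-j^4(x-1/j)^2},\qquad r_j=2^{-j}\Big/\max_{z\in\mathbb C,\,|z|\le j}|h_j(z)|.$$
For $w\in W_1$, the series $\sum_jw_jh_j$ converges locally uniformly on $\mathbb C$, so (A) holds.

In every case, $h_j\to0$ pointwise on $\mathcal X$ and $\sup h_j=1$. Proposition 12 gives error at least $1$. ∎

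**Proof of Theorem 5** If $\mathcal F$ is totally bounded, pull an $\epsilon/3$-maximizer of each member of a finite $\epsilon/3$-net, and return the best of these arms. This has error at most $\epsilon$.

Otherwise, there are $c>0$ and $h_j\in\mathcal F$ with $\|h_i-h_j\|_\infty\ge2c$ for $i\ne j$. Condition (A) holds for this sequence and all its subsequences. By a theorem of Rosenthal (1974), a uniformly bounded sequence of real functions has a subsequence that either converges pointwise or is equivalent, in the supremum norm, to the standard basis of $\ell_1$. Pass to such a subsequence.

In the first case, (B) holds with $v_n=\pm(e_n-e_{n+1})/2$, where the sign is chosen so that $\sup f_{v_n}=\|f_{v_n}\|_\infty$.

In the second case, there is $c'>0$ with $\|f_v\|_\infty\ge c'\|v\|_1$ for all $v$. For independent random signs, the vector $v_n=\frac1n\sum_{j\le n}\pm e_j$ satisfies $\mathbb E\int f_{v_n}^2\,d\rho\le1/n$. Fix signs achieving this bound, and negate $v_n$ if necessary. Then (B) holds with $c'$.

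In both cases, Proposition 12 shows that $\mathcal F$ is not learnable. ∎

**Proof of the lower bound in Theorem 4** The class $\mathcal F_{\rm lin}$ is absolutely $\sigma$-convex. If it is learnable under SM, then for each $\epsilon$ it has a finite $\epsilon$-net, given by parameters $w_1,\dots,w_n$. For $x,x'\in\mathcal X$, it follows that
$$\|x-x'\|_2\le\max_i|\langle w_i,x-x'\rangle|+2\epsilon.$$
Hence $\mathcal X$ is totally bounded, and so is compact. ∎

## 5. Consistency of SM

By Borel embedding, it suffices to consider experiments with $W=Y=\{0,1\}^{\mathbb N}$. For $A\subseteq W\times\Omega$, we write $A_w$ and $A^\omega$ for its sections.

### 5.1. The Forcing

Fix an experiment $\tau$ and a probability measure $\lambda$ on $Z$. Let $Q$ be the set of priors $\nu$ such that $\nu^{[k]}\ll\lambda^{\otimes k}$ for all $k$, and suppose $Q\neq\emptyset$. The set $Q$ is convex and is closed under conditioning on Borel sets of positive measure.

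Let $\mathbf P(\tau,\lambda)$ consist of the Borel sets $B\subseteq W$ such that $\nu(B)>0$ for some $\nu\in Q$, ordered by inclusion. Each such *condition* carries a member of $Q$ and contains a compact condition. The Borel sets that are not conditions form a $\sigma$-ideal.

We use two standard facts about forcing with the positive Borel sets of a $\sigma$-ideal (Zapletal, 2008, Chapter 2):

- The forcing adds a point $\dot w$ that belongs to exactly those conditions that lie in the generic filter.
- If the forcing is proper, it has *Borel reading of names*. That is, for any name for a point of a Polish space, densely many conditions force that point to equal $g(\dot w)$ for some ground-model Borel map $g$.

**Lemma 15** *Let $\nu\in Q$ be carried by a compact set $K$. Let $D$ be an open dense set of conditions, let $C\subseteq W\times\Omega$ be Borel, and let $k\ge1$ and $\eta>0$. There is $\nu'\in Q$, carried by a finite union of compact members of $D$ contained in $K$, such that*
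$$\|\nu'^{[k]}-\nu^{[k]}\|+\int|\nu'(C^\omega)-\nu(C^\omega)|\,d\mathbb P(\omega)<\eta.$$

**Proof** The members of $Q$ carried by such finite unions form a convex set $Q'$. Consider the affine map
$$\nu'\longmapsto\left(\frac{d\nu'^{[k]}}{d\lambda^{\otimes k}},\ \ \omega\mapsto\nu'(C^\omega)\right)\in L^1(\lambda^{\otimes k})\oplus L^1(\mathbb P).$$
If the lemma fails, the Hahn–Banach theorem separates the image of $\nu$ from the image of $Q'$. So there are bounded Borel functions $\varphi,\psi$ for which
$$\Phi(w)=\int\varphi\,d\mu_w^{\otimes k}+\int_{C_w}\psi\,d\mathbb P$$
satisfies $\int\Phi\,d\nu'<\int\Phi\,d\nu$ for every $\nu'\in Q'$.

The Borel set $\{w\in K:\Phi(w)\ge\int\Phi\,d\nu\}$ has positive $\nu$-measure. It therefore contains a compact member of $D$. Any $\nu'\in Q$ carried by this member contradicts the strict inequality. ∎

Below, $N$ denotes a countable elementary submodel of a sufficiently large $H(\chi)$, containing $\tau$ and $\lambda$. A seed is *random over $N$* if it avoids every null Borel set in $N$. Thus, if a sequence of Borel functions belonging to $N$ converges almost everywhere to a Borel function in $N$, it converges to that function at every such seed.

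**Lemma 16** *Let $\omega^*$ be random over $N$. Let $\nu\in Q\cap N$, and let $A\in N$ be a Borel subset of $W\times\Omega$ with $\nu(A^{\omega^*})>0$. There is an $N$-generic condition $q\subseteq A^{\omega^*}$ that is disjoint from $J^{\omega^*}$ for every Borel $J\in N$ whose sections $J_w$ are all null.*

**Proof** By Lusin's theorem, there is a compact $K_0\in N$ on which $w\mapsto\mu_w$ is weakly continuous and for which $\nu(K_0\cap A^{\omega^*})>0$. Put $\nu_0=\nu(\,\cdot\mid K_0)$.

In $N$, exhaust $A$ modulo $\nu_0\times\mathbb P$ by an increasing sequence of compact sets. The measures of their sections converge almost everywhere to those of $A$, and hence also at $\omega^*$. So there are a compact $C_0\subseteq A$ in $N$ and a number $\kappa>0$ with $\nu_0(C_0^{\omega^*})>\kappa$.

Enumerate the open dense sets in $N$ as $D_1,D_2,\dots$, and the sets $J$ of the statement as $J_1,J_2,\dots$. We construct measures $\nu_n\in Q\cap N$ and decreasing sequences of compact sets $K_n,C_n\in N$ such that:

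1. $\nu_n(K_n)=1$, and $K_n$ is a finite union of members of $D_n\cap N$;
2. $C_n\cap J_n=\emptyset$, and $\nu_n(C_n^{\omega^*})>\kappa$;
3. $\|\nu_n^{[n]}-\nu_{n-1}^{[n]}\|\le2^{-n}$.

Since $(\nu_{n-1}\times\mathbb P)(J_n)=0$, the exhaustion argument gives a compact $C_n\subseteq C_{n-1}\setminus J_n$ in $N$ with $\nu_{n-1}(C_n^{\omega^*})>\kappa$. Now apply Lemma 15 in $N$ to $\nu_{n-1},K_{n-1},D_n,C_n$ and $k=n$, with $\eta=2^{-j}$ for $j=1,2,\dots$. The resulting measures $\nu'_j$ satisfy $\nu_j'(C_n^\omega)\to\nu_{n-1}(C_n^\omega)$ almost everywhere, and hence at $\omega^*$. For a sufficiently large $j$, take $\nu_n=\nu_j'$, and let $K_n$ be its associated finite union.

Let $\nu_\infty$ be a weak subsequential limit of $(\nu_n)$. By continuity on $K_0$, the measures $\nu_n^{[k]}$ converge weakly to $\nu_\infty^{[k]}$ along that subsequence. By item 3, and by taking marginals, they are also Cauchy in total variation. Therefore $\nu_\infty^{[k]}\ll\lambda^{\otimes k}$ for each $k$, so $\nu_\infty\in Q$.

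The portmanteau theorem gives $\nu_\infty(K_n)=1$ and $\nu_\infty(C_n^{\omega^*})\ge\kappa$ for every $n$. Thus
$$q=\bigcap_n\big(K_n\cap C_n^{\omega^*}\big)$$
is a condition. Item 1 makes each $D_n\cap N$ predense below $q$, so $q$ is $N$-generic. Item 2 gives the required disjointness. ∎

Taking $A=B\times\Omega$ for a condition $B\in N$ shows that $\mathbf P(\tau,\lambda)$ is proper.

**Lemma 17** *Let $H\subseteq Z$ be Borel, and let $T\subseteq H$ meet every Borel subset of $H$ of positive $\lambda$-measure. Then $\mathbf P(\tau,\lambda)$ forces that $T[\dot w]$ has outer measure $\mathbb P(H[\dot w])$.*

Here $H$ is reinterpreted in the extension, while $T$ remains the same set of ground-model points.

**Proof** Otherwise, some condition $B$ forces that a compact subset of $H[\dot w]$ of positive measure misses $T[\dot w]$. By Borel reading, we may assume that this compact set is $g(\dot w)$, where $g$ is Borel. Put
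$$A=\{(w,\omega):w\in B,\ \omega\in g(w)\cap H[w]\},$$
and choose $\nu\in Q$ carried by $B$. The set $\{w\in B:\mathbb P(A_w)=0\}$ is forced not to contain $\dot w$, so it is not a condition. Hence $(\nu\times\mathbb P)(A)>0$.

Let $\nu_z$ be the conditional law of $w$ given the transcript $z=(\omega,y)$. The conditional law of $k$ further transcripts is $\nu_z^{[k]}$. Since $\nu^{[k+1]}\ll\lambda^{\otimes(k+1)}$ for every $k$, we have $\nu_z\in Q$ for $\nu^{[1]}$-almost every $z$. Also, $\nu_z$ is almost surely carried by $\{w:\tau(\omega,w)=y\}$, and
$$\int\nu_z(A^\omega)\,d\nu^{[1]}(z)=(\nu\times\mathbb P)(A)>0.$$

It follows that
$$B_z=\{w\in A^\omega:\tau(\omega,w)=y\}$$
is a condition for all $z$ in some Borel set of positive $\nu^{[1]}$-measure. This Borel set has positive $\lambda$-measure, and it lies in $H$ by the definition of $A$. It therefore contains some $z=(\omega,y)\in T$. The condition $B_z\subseteq B$ then forces $\omega\in g(\dot w)\cap T[\dot w]$, a contradiction. ∎

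### 5.2. Preserving Outer Measure

We recall the iteration theorem that we need. Enumerate the clopen subsets of $\Omega$ recursively as $O_0,O_1,\dots$, and let
$$\mathcal C=\{g\in\mathbb N^{\mathbb N}:\mathbb P(O_{g(m)})\le2^{-m}\text{ for all }m\}.$$
Write $g\,R_j\,\omega$ if $g\in\mathcal C$ and $\omega\notin\bigcup_{m\ge j}O_{g(m)}$. Every null set is contained in $\limsup_mO_{g(m)}$ for some $g\in\mathcal C$. So $\omega$ is random over $N$ exactly when each $g\in\mathcal C\cap N$ satisfies $g\,R_j\,\omega$ for some $j$.

Let $\dot g_1,\dots,\dot g_k$ be names for members of $\mathcal C$. An *interpretation* of them below $p$ is a tuple $g_1^*,\dots,g_k^*$ for which there are conditions $p\ge p_0\ge p_1\ge\cdots$ with $p_m\Vdash\dot g_i{\restriction}m=g_i^*{\restriction}m$ for all $i$.

A forcing is *preserving* if the following holds whenever these data lie in $N$ and $\omega^*$ is random over $N$. Some $N$-generic $q\le p$ forces that $\omega^*$ is random over $N[\dot G]$ and that
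$$g_i^*\,R_j\,\omega^*\ \Longrightarrow\ \dot g_i\,R_j\,\omega^*\qquad\text{for all }i,j.\tag{5}$$
By Goldstern and Kellner (2006, Theorem 2.4), a countable support iteration of proper preserving forcings has a dense preserving subforcing.

Such an iteration preserves the outer measure $\mathbb P^*(U)$ of every ground-model set $U\subseteq\Omega$. To see this, work in the dense subforcing, and suppose $p$ forces that $U$ has an open cover of measure less than $r<\mathbb P^*(U)$. Choose $j$ with $r+2^{1-j}<\mathbb P^*(U)$. After strengthening $p$, we can write the cover as $O\cup\bigcup_{m\ge j}O_{\dot g(m)}$, where $O$ is a fixed clopen set of measure less than $r$ and $\dot g\in\mathcal C$. Take an interpretation $g^*$ and a model $N$ containing the data. Some $\omega^*\in U\setminus O$ is random over $N$ and satisfies $g^*R_j\,\omega^*$. By (5), a stronger condition forces $\omega^*$ out of the cover, a contradiction.

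**Lemma 18** *The forcing $\mathbf P(\tau,\lambda)$ is preserving, as is its restriction below any condition.*

**Proof** Take the data in the definition, with the sequence $(p_m)$ in $N$. Working in $N$, choose conditions $B_m\subseteq p_m$, priors $\nu_m\in Q$ carried by $B_m$, and Borel maps $g_{i,m}:B_m\to\mathcal C$ such that $B_m\Vdash\dot g_i=g_{i,m}(\dot w)$. Put
$$A_m=\{(w,\omega):w\in B_m,\ \ g_{i,m}(w)\,R_m\,\omega\text{ for all }i\le k\}.$$
Then $(\nu_m\times\mathbb P)(A_m)\ge1-k2^{1-m}$. Hence $\nu_m(A_m^\omega)\to1$ almost everywhere, and so at $\omega^*$. Fix $m$ with $\nu_m(A_m^{\omega^*})>0$, and take $q\subseteq A_m^{\omega^*}$ from Lemma 16.

This condition forces both $\dot g_i{\restriction}m=g_i^*{\restriction}m$ and $\dot g_i\,R_m\,\omega^*$. Together these imply (5).

Finally, let $\dot g\in N$ name any member of $\mathcal C$. Since $q$ is $N$-generic, a generic filter containing $q$ contains some $B\in N$ on which a Borel map $g\in N$ reads $\dot g$. The set
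$$J=\{(w,\omega):w\in B,\ \omega\in\textstyle\limsup_lO_{g(w)(l)}\}$$
belongs to $N$, and all its sections $J_w$ are null. Therefore $q\cap J^{\omega^*}=\emptyset$. This shows that $q$ forces $\omega^*$ to be random over $N[\dot G]$. ∎

### 5.3. The Iteration

**Proof of Theorem 8** Start with a model of GCH. We form a countable support iteration of length $\omega_2$, with intermediate models $V_\alpha$. We use the following standard facts about such iterations of proper forcings of size at most the continuum (Baumgartner, 1983; Shelah, 1998, Chapter III):

- CH holds in $V_\alpha$ for every $\alpha<\omega_2$.
- The iteration is proper and $\aleph_2$-c.c. It thus preserves cardinals and stationary subsets of $\omega_2$.
- At a stage of uncountable cofinality, every real has already appeared earlier.
- Each tail is equivalent to a countable support iteration of the remaining iterands.

Partition $\{\alpha<\omega_2:\operatorname{cf}\alpha=\omega_1\}$ into stationary sets $I_{\beta,\xi}$, for $\beta<\omega_2$ and $\xi<\omega_1$. At stage $\beta$, fix a name for an enumeration of the reals of $V_\beta$ in order type $\omega_1$. At a stage $\alpha\in I_{\beta,\xi}$ above $\beta$, examine the $\xi$th real in that enumeration. If it codes a tuple $(\tau,\lambda,\nu,B)$ with $\nu\in Q$ and $\nu(B)>0$, force with $\mathbf P(\tau,\lambda)$ below $B$. At all other stages, force trivially.

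The requirements on this tuple are absolute between the models. In particular, absolute continuity can be expressed by the $\epsilon$–$\delta$ criterion on clopen sets.

Suppose that $\tau,\nu,E$ violate SM in the final model, with $\lambda$ witnessing domination. Let $H$ be the intersection of three Borel sets: a $\nu^{[1]}$-hull of $E$, a $\nu^{[1]}$-hull of $Z\setminus E$, and $\{d\nu^{[1]}/d\lambda>0\}$. Since $E$ is not measurable, $\nu^{[1]}(H)>0$. Moreover, every $\lambda$-positive Borel subset of $H$ meets both $E$ and its complement. Choose a Borel set $B$ with $\nu(B)>0$ such that
$$E[w]\text{ is measurable and }\mathbb P(H[w])>0\qquad\text{for all }w\in B.\tag{6}$$

There is a club in $\omega_2$ whose members $\alpha$ of cofinality $\omega_1$ have the following properties:

- The objects $\tau,\lambda,\nu,B,H$ are coded in $V_\alpha$.
- The sets $T_0=H\cap E\cap V_\alpha$ and $T_1=(H\setminus E)\cap V_\alpha$ belong to $V_\alpha$.
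- Both $T_0$ and $T_1$ meet every $\lambda$-positive Borel subset of $H$ coded in $V_\alpha$.

This is the usual closure argument. Each intermediate model has $\aleph_1$ reals and Borel codes. By the chain condition, the antichains deciding membership of those reals in $E$, and names for the required witnesses in those Borel sets, all appear by some later stage below $\omega_2$. The closure points of this assignment form the club.

By stationarity, at one such $\alpha$ we force with $\mathbf P(\tau,\lambda)$ below $B$. Let $w\in B$ be the generic point. By Lemma 17, both $T_0[w]$ and $T_1[w]$ have outer measure $\mathbb P(H[w])$ in $V_{\alpha+1}$. By Section 5.2, they keep this outer measure in the final model. But
$$T_0[w]\subseteq H[w]\cap E[w],\qquad T_1[w]\subseteq H[w]\setminus E[w].$$
By (6), the two sets on the right are measurable, and they partition $H[w]$. Thus $2\,\mathbb P(H[w])\le\mathbb P(H[w])$, contradicting (6). This proves SM.

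The final model has $\mathfrak c\le\aleph_2$. CH fails there, since Sections 3 and 4 show that ADD and SM are incompatible. Hence $\mathfrak c=\aleph_2$. ∎

This also completes the proof of Theorem 1.

## 6. Open Problems

**Intermediate Query Complexity:** In the models considered here, the linear problem on the Hilbert ball either needs one query or is not learnable.

> *Is there a model of ZFC in which it is learnable, but $M(\epsilon)$ is unbounded as $\epsilon\to0$?*

**Concave Rewards in Finite Dimension:** The argument of Section 3.2 also applies to the unit ball of $\mathbb R^d$. Under ADD, it gives a query bound independent of $d$. For linear rewards, Theorem 3 gives such a bound without any extra axiom.

> *Does ZFC prove a dimension-free query bound for Lipschitz concave rewards on Euclidean balls?*
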